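# Time-Uniform Online Bootstrap Inference for Policy Evaluation under Markov Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Value estimates in reinforcement learning are computed from a single Markov trajectory and are often monitored while the data arrive. Existing guarantees for the online bootstrap in this setting concern one sample size fixed in advance. We give an online bootstrap for linear stochastic approximation that is valid at all times simultaneously. It estimates the probability that the error of the averaged iterate stays in prescribed convex sets at every time $t\ge m$, uniformly over all sequences of such sets. For step sizes of order $t^{-\eta}$, the error is at most $m^{-\min(\eta,1/2)+\epsilon}$ for every $\epsilon>0$. The exponent is optimal for $\eta\ge1/2$. Consistency holds for all $\eta\in(0,1)$, including the range where bias makes the usual central limit theorem fail. The results apply to temporal difference (TD) and gradient TD (GTD) learning, and yield simultaneous confidence bands and sequential tests.

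## 1 Introduction

Policy evaluation is the task of estimating the value of a policy from a stream of dependent observations. TD and GTD learning solve it by linear stochastic approximation. Decisions based on their output require a measure of uncertainty that can be updated along with the estimate. In an online experiment the estimate is also inspected repeatedly, and the experiment may stop when a boundary is crossed. The relevant error probability then depends on the whole trajectory of estimates.

Ramprasad et al. (2023) proposed running randomly reweighted copies of the recursion alongside the original. Their main result (Theorem 4.2) asserts that, for $\eta\in(1/2,1)$, these copies consistently estimate the law of the averaged iterate at a single time, in the Kolmogorov metric. It gives no rate, and it is now known to fail when the noise is serially correlated. Any improvement in the same generality must therefore modify the algorithm.

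### Our Contributions

We add two components, both shared by all bootstrap replicates. A matrix factor corrects the covariance of the perturbations, and a recursion with a short delay identifies the bias. For the resulting algorithm, Theorem 4.4 strengthens the original statement in three ways.

1. **All times at once.** The approximation holds over an infinite horizon, uniformly over all time-varying convex sets. No regularity in time is required of the sets.
2. **An optimal exponent.** For each $\eta\in[1/2,1)$, the error is at most $m^{-1/2+\epsilon}$, where $m$ is the first monitoring time. No method improves the exponent $1/2$, even at the single time $m$.
3. **Every step exponent.** For $\eta\in(0,1/2)$, the error is at most $m^{-\eta+\epsilon}$, although the $\sqrt t$-scaled estimation error may diverge.

We keep the original ergodicity, boundedness and stability assumptions. We also require a nonsingular limiting covariance for the reported functionals.

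### Related Work

The online multiplier bootstrap is due to Fang et al. (2018). For independent data and one fixed time $n$, Butyrin et al. (2026) proved the rate $n^{-1/2}$ over convex sets for $\eta\in[1/2,1)$. In that special case their bound is sharper than ours by the factor $n^\epsilon$.

Under dependence, Liu et al. (2023) showed that independent multipliers can be inconsistent, and gave an asymptotically valid mini-batch method. Zeng et al. (2026) also showed this failure for TD learning. Butyrin et al. (2025) listed a suitable Markovian version of the multiplier bootstrap as an open question. The closest quantitative result we know is that of Samsonov et al. (2025). Their subsample bootstrap attains $n^{-1/10}$, up to logarithms, for a scalar projection at one time.

The bias caused by Markov noise was studied by Huo et al. (2023) and Lauand and Meyn (2024). In dimension one, Cai et al. (2026) proved a normal approximation of order $n^{-\eta/2}$ after subtracting the population bias. They also showed that the order is $n^{1/2-\eta}$ if a nonzero bias is ignored.

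Following Waudby-Smith et al. (2024), Xie et al. (2024) constructed asymptotic confidence sequences for stochastic approximation from particular Gaussian boundaries. Li et al. (2026) showed that the Prokhorov error of Brownian approximation to the normalized path can exceed $n^{-(1-\eta)/2}$. We compare instead with a recursion driven by Gaussian noise, as do Bonnerjee et al. (2026).

Section 2 fixes the setting and Section 3 describes the method. Section 4 states the main results, Section 5 treats sharpness, and Section 6 discusses limitations. All proofs are in the supplementary material.

## 2 Background

### 2.1 Linear Stochastic Approximation Under Markov Noise

Let $(X_t)_{t\ge0}$ be a Markov chain with kernel $\mathcal P$ and stationary law $\mu$. We observe $A_t=\tilde A(X_t)\in\mathbb R^{d\times d}$ and $b_t=\tilde b(X_t)\in\mathbb R^d$, with stationary means $\bar A$ and $\bar b$. The target is $\theta_*=\bar A^{-1}\bar b$. From a deterministic $\theta_0$, set
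$$
\theta_t=\theta_{t-1}+\alpha_t(A_t\theta_{t-1}-b_t),\qquad \bar\theta_t=\frac1t\sum_{k=1}^t\theta_k. \tag{2.1}
$$
A bar over any other iterate also denotes its running average.

Write $f(x)=\tilde A(x)\theta_*-\tilde b(x)$ and $f_t=f(X_t)$. With expectations under the stationary chain, define
$$
Q_0=\mathbb E_\mu f_0f_0^\top,\qquad Q=\sum_{h\in\mathbb Z}\mathbb E_\mu f_hf_0^\top,\qquad \beta=\sum_{h\ge1}\mathbb E_\mu(A_h-\bar A)f_0 .
$$
If $Q_0u=0$, then $u^\top f=0$ $\mu$-almost everywhere. Hence $\ker Q_0\subseteq\ker Q$.

### 2.2 Policy Evaluation In Reinforcement Learning

Given features $\phi$, a discount factor $\gamma$ and a transition $x=(s,r,s')$, TD learning is (2.1) with
$$
\tilde A(x)=\phi(s)\{\gamma\phi(s')-\phi(s)\}^\top,\qquad \tilde b(x)=-r\phi(s).
$$
We conduct inference on $H\theta_*$ for a fixed $H\in\mathbb R^{q\times d}$. For example, the rows of $H$ may be the feature vectors of $q$ states.

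GTD learning stacks the parameter with an auxiliary vector whose limit is zero. One block of $f$ then vanishes, so $Q$ is singular. Our assumptions allow this.

## 3 Method

### 3.1 Online Bootstrap Algorithm

Let $\ell_t=\lceil\log^2(t+1)\rceil$, so that $1\le\ell_t\le t$. The *delayed iterate* starts from $\vartheta_0=\theta_0$ and follows
$$
\vartheta_t=\vartheta_{t-1}+\alpha_t(A_t\vartheta_{t-\ell_t}-b_t). \tag{3.1}
$$
The delay makes $A_t$ almost independent of the vector it multiplies. Looking back by a mixing time is a standard proof device (Srikant and Ying, 2019), and also underlies data dropping (Nagaraj et al., 2020). Recursion (3.1) uses every observation.

Let $W_t$ be bounded i.i.d. multipliers with mean one and variance one, independent of the data. Each replicate starts from $\hat\theta_0=\theta_0$ and follows
$$
\hat\theta_t=\hat\theta_{t-1}+\alpha_tW_t(A_t\hat\theta_{t-1}-b_t)+\alpha_t(W_t-1)(R_t-I)(A_t\theta_{t-1}-b_t). \tag{3.2}
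$$
Taking $R_t=I$ gives the update of Ramprasad et al. (2023).

We choose $R_t$ using a classical truncated autocovariance estimator (Parzen, 1957). For $n=1,2,4,\dots$, call $[n,2n)$ an *epoch*. For $k$ in this epoch, put $\tilde f_k=A_k\bar\vartheta_n-b_k$. With all indices in the epoch, let
$$
\hat Q_{0,n}=\frac1n\sum_k\tilde f_k\tilde f_k^\top,\qquad
\hat Q_n=\frac1n\sum_{|k-l|\le\ell_n}\tilde f_k\tilde f_l^\top. \tag{3.3}
$$
For a symmetric matrix $S$, obtain $[S]_n^a$ by replacing each eigenvalue $x\ge1/\ell_n$ by $x^a$, and the other eigenvalues by zero. Set $R_1=I$ and
$$
R_t=[\hat Q_n]_n^{1/2}\,[\hat Q_{0,n}]_n^{-1/2},\qquad 2n\le t<4n. \tag{3.4}
$$

**Algorithm 1.** For $t=1,2,\dots$:

1. Observe $(A_t,b_t)$ and update (2.1), (3.1) and their averages.
2. Update $B$ replicates (3.2) and their averages, using independent multipliers.
3. Update the sums (3.3). At the end of an epoch, compute (3.4) and reset the sums.

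The algorithm needs neither the horizon nor the mixing time. Relative to the original bootstrap, it uses $O(d^2+d\log^2t)$ additional memory, $O(d^2+Bd)$ additional operations per step, and two eigendecompositions per epoch.

### 3.2 Constructing Confidence Bands And Sequential Tests

Let $\mathbb P^*$ denote probability given the data. We analyze this exact conditional law, which the $B$ replicates estimate by Monte Carlo. Fix a level $a\in(0,1)$.

**Bands.** Choose times $m\le T<\infty$, a norm on $\mathbb R^q$, and deterministic weights $g_t>0$. Let $\hat c$ be the $(1-a)$-quantile under $\mathbb P^*$ of
$$
\max_{m\le t\le T}\|H(\bar{\hat\theta}_t-\bar\theta_t)\|/g_t .
$$
At time $T$, report the band $\{h:\|H\bar\vartheta_t-h\|\le\hat c\,g_t\}$, $m\le t\le T$.

**Tests.** To test $H\theta_*=h_0$, choose deterministic convex Borel sets $C_t$. Define
$$
\tau=\inf\{t\ge m:H\bar\vartheta_t-h_0\notin C_t\},\qquad
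\hat\tau=\inf\{t\ge m:H(\bar{\hat\theta}_t-\bar\theta_t)\notin C_t\}.
$$
The value $\hat G(t)=\mathbb P^*(\hat\tau\le t)$ depends only on the first $t$ observations. With an independent uniform variable $u$ on $[0,1]$, reject at time $\tau<\infty$ if
$$
(1-u)\hat G(\tau-1)+u\hat G(\tau)\le a.
$$
Ordering outcomes by their stopping time is classical in sequential analysis (Tsiatis et al., 1984).

## 4 Distributional Consistency Result

### 4.1 Gaussian Approximation For Linear Stochastic Approximation

We use the following assumptions.

**(A1)** The state space is standard Borel, and $\sup_x\|\mathcal P^t(x,\cdot)-\mu\|_{TV}\le C\kappa^t$ for some $\kappa\in(0,1)$. The initial law is arbitrary.

**(A2)** The functions $\tilde A$ and $\tilde b$ are bounded, and $\bar A$ is Hurwitz.

**(A3)** $\alpha_t=\alpha_0t^{-\eta}$ with $\alpha_0>0$ and $\eta\in(0,1)$.

**(A4)** $H\bar A^{-1}Q\bar A^{-\top}H^\top$ is positive definite.

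Ramprasad et al. (2023) do not list (A4), but their proof uses it with $H=I$.

Write $|\cdot|$ for the Euclidean or operator norm, and $\|x\|_p=(\mathbb E|x|^p)^{1/p}$. We write $x_t\prec u_t$ if $\|x_t\|_p\le C_{p,\epsilon}t^\epsilon u_t$ for all $p\ge2$, $\epsilon>0$ and $t\ge1$. Constants may depend on the model, $H$, the step sizes and the multiplier law. Put
$$
\eta_*=\min(\eta,1/2),\qquad \varrho_t=t^{1/2-\eta_*}.
$$

For a sequence $v$, define
$$
(\mathcal Sv)_t=\sum_{k=1}^tv_k,\qquad (\mathcal Jv)_t=(I+\alpha_t\bar A)(\mathcal Jv)_{t-1}+\alpha_tv_t,\quad(\mathcal Jv)_0=0.
$$
Let $\mathbb G(Q')$ be the law of the sequence $H\mathcal S\mathcal JN$, where the $N_k$ are i.i.d. $\mathcal N(0,Q')$. All couplings below are on a suitably enlarged probability space.

**Proposition 4.1.** *Assume (A1)–(A4). There are a deterministic sequence $\chi_t$ and a sequence $\Gamma\sim\mathbb G(Q)$ such that*
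$$
tH(\bar\theta_t-\theta_*)-\chi_t-\Gamma_t\prec\varrho_t,\qquad tH(\bar\vartheta_t-\theta_*)-\Gamma_t\prec\varrho_t .
$$
*Moreover,*
$$
\chi_t+H\bar A^{-1}\beta\sum_{k=1}^t\alpha_k\prec1+\sum_{k=1}^t\alpha_k^2 .
$$

The same $\Gamma$ occurs in both approximations. Thus the observable difference $tH(\bar\theta_t-\bar\vartheta_t)$ recovers the accumulated bias $\chi_t$, including its terms of higher order in the step size.

### 4.2 Perturbed Linear Stochastic Approximation

**Proposition 4.2.** *Assume (A1)–(A3). In (3.2), let $R_t$ be any function of $X_1,\dots,X_{t-1}$ such that $R_t-R\prec t^{-1/2}$ for a deterministic matrix $R$. Suppose (A4) holds with $RQ_0R^\top$ in place of $Q$. Then there is a sequence $\hat\Gamma\sim\mathbb G(RQ_0R^\top)$, independent of the entire data sequence, such that*
$$
tH(\bar{\hat\theta}_t-\bar\theta_t)-\hat\Gamma_t\prec\varrho_t .
$$

**Lemma 4.3.** *Under (A1)–(A3), the matrices (3.4) satisfy $R_t-R\prec t^{-1/2}$ for a deterministic $R$ with $RQ_0R^\top=Q$.*

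For a bootstrap sequence $\hat x$ and a data sequence $x$, define
$$
D_m(\hat x,x)=\sup_{(C_t)}\Big|\mathbb P^*(H\hat x_t\in C_t\text{ for all }t\ge m)-\mathbb P(Hx_t\in C_t\text{ for all }t\ge m)\Big|.
$$
The supremum is over all sequences of convex Borel subsets of $\mathbb R^q$. We say that events indexed by $m$ hold *with overwhelming probability* if their complements have probability $O(m^{-c})$ for every $c>0$.

**Theorem 4.4.** *Assume (A1)–(A4) and run Algorithm 1. For every $\epsilon>0$, with overwhelming probability,*
$$
D_m\big(\bar{\hat\theta}-\bar\vartheta,\ \bar\theta-\theta_*\big)\le m^{-\min(\eta,1/2)+\epsilon}, \tag{4.1}
$$
$$
D_m\big(\bar{\hat\theta}-\bar\theta,\ \bar\vartheta-\theta_*\big)\le m^{-\min(\eta,1/2)+\epsilon}. \tag{4.2}
$$
*In particular, almost surely both bounds hold for all large $m$.*

Bound (4.1) concerns the original estimator $\bar\theta_t$. Taking $H=I$, $C_m$ an orthant and $C_t=\mathbb R^d$ for $t>m$ gives the Kolmogorov metric used by Ramprasad et al. (2023). Bound (4.2) gives inference centered at the delayed average.

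**Corollary 4.5.** *Under the assumptions of Theorem 4.4, the procedures of Section 3.2 have the following properties.*

*(a) The band covers $H\theta_*$ at all times in $[m,T]$ with probability $1-a+O(m^{-\eta_*+\epsilon})$.*

*(b) Under the null hypothesis, the test rejects with probability $\min\{a,\mathbb P(\tau<\infty)\}+O(m^{-\eta_*+\epsilon})$.*

*The errors are uniform in $a$, $T$, the norm, $(g_t)$ and $(C_t)$.*

## 5 Sharpness And Examples

### 5.1 A Lower Bound

Take $d=1$, $H=1$, $\tilde A=-1$, $\tilde b(x)=-x$ and $\theta_0=0$. Let the $X_t$ be independent, taking each of the values $\pm1$ with probability $v/2$ and the value $0$ otherwise. Let $G_v$ be the distribution function of $\bar\theta_m-\theta_*$.

**Proposition 5.1.** *Under (A3), there is $c>0$ such that, for all large $m$, every estimator $\tilde G$ based on $X_1,\dots,X_m$ satisfies*
$$
\sup_{1/2\le v\le3/4}\mathbb P_v\Big(\sup_x|\tilde G(x)-G_v(x)|\ge m^{-1/2}\Big)\ge c .
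$$

Any online bootstrap provides such an estimator at time $m$. The exponent in (4.1) is therefore optimal for $\eta\ge1/2$.

### 5.2 The Uncorrected Bootstrap

Let $D_m^0=D_m(\bar{\hat\theta}-\bar\theta,\bar\theta-\theta_*)$ with $R_t\equiv I$. This is the time-uniform error of the original procedure.

**Proposition 5.2.** *Assume (A1)–(A4) and $\eta>1/2$. The following hold almost surely.*

*(a) If $H\bar A^{-1}(Q-Q_0)\bar A^{-\top}H^\top\ne0$, then $\liminf_mD_m^0>0$.*

*(b) If $Q=Q_0$ and $H\bar A^{-1}\beta\ne0$, then $D_m^0=m^{1/2-\eta+o(1)}$.*

*(c) If $Q=Q_0$ and $H\bar A^{-1}\beta=0$, then $D_m^0\le m^{-1/2+o(1)}$.*

For $H=I$ these cases are exhaustive. Part (a) is the known inconsistency. Part (b) is a bootstrap counterpart of the bias effect in Cai et al. (2026). Part (c) includes independent observations.

For an example of (b), let $\sigma_t$ be independent uniform signs. Take $X_t=(\sigma_{t-1},\sigma_t)$, $A_t=-1+\sigma_{t-1}/2$ and $b_t=-\sigma_t$. Then $Q=Q_0=1$ and $\beta=1/2$. At $\eta=3/4$, the original bootstrap has error $m^{-1/4+o(1)}$, while Algorithm 1 has error at most $m^{-1/2+o(1)}$. For $\eta<1/2$, Proposition 4.1 shows that $\sqrt t\,|\bar\theta_t-\theta_*|\to\infty$ in probability, yet (4.1) still holds.

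## 6 Discussion and Future Work

After correction for covariance and bias, the online bootstrap reproduces boundary-crossing probabilities over an infinite horizon. Three limitations remain. The dimension is fixed, and the constants may be large when $\eta$ is close to $0$ or $1$. We have not removed the factor $m^\epsilon$. Finally, we do not claim that the exponent $\eta$ is optimal below $1/2$; improving it would require matching further terms of the covariance.

## References

- Aguech, R., Moulines, E. and Priouret, P. (2000). On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM J. Control Optim.* 39.
- Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows*, 2nd ed. Birkhäuser.
- Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Relat. Fields* 178.
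- Bonnerjee, S., Lou, Z. and Wu, W. B. (2026). Sharp asymptotic theory for Q-learning with LDTZ learning rate and its generalization. arXiv:2604.04218.
- Butyrin, B., Moulines, E., Naumov, A., Samsonov, S., Shao, Q.-M. and Zhang, Z.-S. (2025). Improved central limit theorem and bootstrap approximations for linear stochastic approximation. arXiv:2510.12375.
- Butyrin, B., Moulines, E., Naumov, A. and Samsonov, S. (2026). Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442.
- Cai, Z.-J., Qin, Y.-J. and Zhang, Z.-S. (2026). Berry–Esseen bounds for stochastic approximation with Markovian noise. arXiv:2610.35538.
- Chatterjee, S. (2012). A new approach to strong embeddings. *Probab. Theory Relat. Fields* 152.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.
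- Fang, X. and Koike, Y. (2023). From $p$-Wasserstein bounds to moderate deviations. *Electron. J. Probab.* 28.
- Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. *J. Mach. Learn. Res.* 19.
- Huo, D., Chen, Y. and Xie, Q. (2023). Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. *ACM SIGMETRICS*.
- Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32.
- Lauand, C. K. and Meyn, S. (2024). Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834.
- Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25.
- Li, X., Liang, J. and Zhang, Z. (2026). Weak convergence rates for partial-sum processes of nonlinear stochastic approximation. arXiv:2609.40338.
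- Liu, R., Chen, X. and Shang, Z. (2023). Statistical inference with stochastic gradient methods under $\phi$-mixing data. arXiv:2302.12717.
- Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.
- Nagaraj, D., Wu, X., Bresler, G., Jain, P. and Netrapalli, P. (2020). Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- Parzen, E. (1957). On consistent estimates of the spectrum of a stationary time series. *Ann. Math. Statist.* 28.
- Ramprasad, P., Li, Y., Yang, Z., Wang, Z., Sun, W. W. and Cheng, G. (2023). Online bootstrap inference for policy evaluation in reinforcement learning. *J. Amer. Statist. Assoc.* 118. arXiv:2108.03706.
- Samsonov, S., Sheshukova, M., Moulines, E. and Naumov, A. (2025). Statistical inference for linear stochastic approximation with Markovian noise. *NeurIPS*. arXiv:2505.19102.
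- Srikant, R. and Ying, L. (2019). Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*.
- Tsiatis, A. A., Rosner, G. L. and Mehta, C. R. (1984). Exact confidence intervals following a group sequential test. *Biometrics* 40.
- Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H. and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist.* 52.
- Xie, C., Jin, K., Liang, J. and Zhang, Z. (2024). Asymptotic time-uniform inference for parameters in averaged stochastic approximation. arXiv:2410.15057.
- Zeng, M., Wen, X., Chen, X., Zhang, Y. and Zhou, W.-X. (2026). Temporal-difference calibration of black-box simulators. arXiv:2610.35311.

---

# SUPPLEMENTARY MATERIAL

Put $\zeta_k=W_k-1$, $\nabla x_k=x_k-x_{k-1}$ and $\mathcal F_k=\sigma(X_0,\dots,X_k,W_1,\dots,W_k)$. We abbreviate "martingale difference sequence for $(\mathcal F_k)$" to MDS. For an MDS $v$ and $p\ge2$, Burkholder's inequality gives
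$$
\Big\|\sum_kv_k\Big\|_p^2\le C_p\sum_k\|v_k\|_p^2 .
$$
By Hölder's inequality, bounds of the form $\prec$ may be multiplied.

## S1 Proofs for Section 4.1

We have $(\mathcal Jv)_k=\sum_{l\le k}K_{kl}v_l$, where $K_{kl}=\alpha_l\prod_{i=l+1}^k(I+\alpha_i\bar A)$. Put $s_{lk}=\sum_{i=l+1}^k\alpha_i$.

Since $\bar A$ is Hurwitz, $I+\alpha\bar A$ contracts a suitable norm by a factor $1-2c\alpha$ for small $\alpha$. The product above is therefore bounded by $Ce^{-2cs_{lk}}$. Since $k\alpha_k\to\infty$, we also have $(k/l)^b\le C_be^{cs_{lk}}$. Thus, for every real $b$,
$$
|K_{kl}|\le C_b\alpha_l(l/k)^be^{-cs_{lk}}. \tag{S1}
$$
Comparison with an integral shows that $\sum_{l\le k}\alpha_le^{-cs_{lk}}$ and $\sum_{k\ge l}\alpha_ke^{-cs_{lk}}$ are bounded. Hence $|K_{kl}|\le C\alpha_k$, and the row and column sums of $(|K_{kl}|)$ are bounded.

**Lemma S1.** *Fix $p\ge2$ and $b\in\mathbb R$. Suppose $\|v_0\|_p\le1$ and $\|v_l\|_p\le l^b$ for $1\le l\le k$. Then, with $C$ independent of $k$ and $v$:*

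*(a) $\|(\mathcal Jv)_k\|_p\le Ck^b$.*

*(b) If $v$ is an MDS, then $\|(\mathcal Jv)_k\|_p\le C\sqrt{\alpha_k}\,k^b$.*

*(c) $\|(\mathcal J\nabla v)_k\|_p\le C\alpha_kk^b$.*

*Moreover, for any sequence $v$ and any $b\ge0$:*

*(d) If $\mathcal Jv\prec\alpha_tt^b$, then $\mathcal S\mathcal Jv+\bar A^{-1}\mathcal Sv\prec t^b$.*

*(e) If $\mathcal Sv\prec t^b$, then $\mathcal S\mathcal Jv\prec t^b$.*

*Proof.* By (S1), $\sum_l|K_{kl}|l^b\le Ck^b$ and $\sum_l|K_{kl}|^2l^{2b}\le C\alpha_kk^{2b}$. These give (a) and (b). For (c), sum by parts:
$$
(\mathcal J\nabla v)_k=\alpha_kv_k-K_{k1}v_0+\sum_{l<k}(K_{kl}-K_{k,l+1})v_l .
$$
Here $|K_{kl}-K_{k,l+1}|\le C\alpha_l|K_{k,l+1}|$, and $K_{k1}$ decays faster than every power of $k$.

For (d), put $x=\mathcal Jv$ and sum the identity $\nabla x_k/\alpha_k=\bar Ax_{k-1}+v_k$:
$$
\bar A(\mathcal Sx)_t+(\mathcal Sv)_t=\bar Ax_t+\frac{x_t}{\alpha_t}-\sum_{k<t}(\alpha_{k+1}^{-1}-\alpha_k^{-1})x_k .
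$$
The claim follows from $0\le\alpha_{k+1}^{-1}-\alpha_k^{-1}\le C/(k\alpha_k)$. Finally, (e) follows from (c) and (d), since $v=\nabla\mathcal Sv$. ∎

Parts (b) and (d), applied to an i.i.d. Gaussian input, give $\mathcal S\mathcal JN+\bar A^{-1}\mathcal SN\prec t^{\eta/2}$. Hence every $\Gamma\sim\mathbb G(Q')$ satisfies
$$
t^{-1}\operatorname{Cov}(\Gamma_t)\to H\bar A^{-1}Q'\bar A^{-\top}H^\top. \tag{S2}
$$

Call a sequence *negligible* if it has the form $\nabla z_k+u_k+r_k$, where $z\prec1$, $u$ is an MDS with $u\prec k^{-\eta_*}$, and $r\prec1/k$. Write $v\simeq v'$ if $v-v'$ is negligible. Since $\eta_*\ge\eta/2$, Lemma S1 gives
$$
v\simeq0\quad\Longrightarrow\quad \mathcal Jv\prec\alpha_t,\quad\mathcal Sv\prec\varrho_t,\quad\mathcal S\mathcal Jv\prec\varrho_t . \tag{S3}
$$
If $z\prec1$ and $j\ge0$, then $\alpha_k^j\nabla z_k\simeq0$, because $|\alpha_k^j-\alpha_{k-1}^j|\le C/k$.

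We use the standard Poisson decomposition. For bounded $\varphi$ with $\mu(\varphi)=0$, the function $\varphi^+=\sum_{h\ge1}\mathcal P^h\varphi$ is bounded by (A1). The sequence
$$
\Psi_k(\varphi)=\varphi(X_k)+\varphi^+(X_k)-\varphi^+(X_{k-1})
$$
is a bounded MDS. For any sequence $x$,
$$
\varphi(X_k)x_{k-1}=\Psi_k(\varphi)x_{k-1}-\nabla\{\varphi^+(X_k)x_k\}+\varphi^+(X_k)\nabla x_k . \tag{S4}
$$
Set $e_k=\Psi_k(f)$, $M_k=\Psi_k(\tilde A-\bar A)$ and $U_k=(\tilde A-\bar A)^+(X_k)$. Then $\mathbb E_\mu U_0f_0=\beta$. Also $\mathbb E_\mu e_1e_1^\top=Q$, since the partial sums of $e_k-f_k$ are bounded.

The *input* of a sequence $x$ is $v_k=\alpha_k^{-1}\nabla x_k-\bar Ax_{k-1}$. If $x_0$ is deterministic, then $x-\mathcal Jv$ is deterministic and decays faster than every power.

**Lemma S2.** *Let $x$ be adapted, with $x_0$ deterministic and all moments of each $x_k$ finite. Suppose*
$$
\nabla x_k=\alpha_k(A_kx_{k-1}+\iota f_k+\omega_k+\nu_k),\qquad\iota\in\{0,1\},
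$$
*where $\omega$ is adapted and $\mathbb E[\omega_k\mid\mathcal F_{k-1},X_k]=0$. Suppose also that, for all $p\ge2$ and $\epsilon>0$,*
$$
\|\omega_k\|_p+\alpha_k^{-1}\|\nu_k\|_p\le C_{p,\epsilon}k^\epsilon x_k^*,\qquad x_k^*=1+\max_{j\le k}\|x_j\|_p .
$$
*Then $x_k\prec\sqrt{\alpha_k}$. If $\nu=0$, the input of $x$ satisfies*
$$
v_k\simeq\iota(e_k+\beta_k)+\omega_k+M_kx_{k-1}
$$
*for a deterministic sequence $\beta_k=\alpha_k\beta+O(\alpha_k^2)$.*

*Proof.* By (S4),
$$
v_l=\{\iota e_l+\omega_l+M_lx_{l-1}\}-\nabla\{\iota f^+(X_l)+U_lx_l\}+\{U_l\nabla x_l+\nu_l\}. \tag{S5}
$$
For $l\le k$, the three expressions in braces have $L^p$ norms at most $Cl^\epsilon x_k^*$, $Cx_k^*$ and $C\alpha_ll^\epsilon x_k^*$. The first is an MDS. Lemma S1(a)–(c) therefore gives
$$
\|x_k\|_p\le C\sqrt{\alpha_k}\,k^\epsilon x_k^* .
$$
For $\epsilon<\eta/2$, the coefficient of $x_k^*$ is eventually below $1/2$. Thus $x_k^*$ is bounded, which proves the first assertion.

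Now let $\nu=0$. We claim that, for every integer $j\ge1$ and all bounded $\varphi,\psi$,
$$
\alpha_k^j\{\varphi(X_k)x_{k-1}+\iota\psi(X_k)\}\simeq\iota\{\alpha_k^j\mu(\psi)+O(\alpha_k^{j+1})\}, \tag{S6}
$$
with a deterministic right side. For $j\ge1/\eta$, both sides are $\prec1/k$. We proceed by downward induction on $j$.

The Poisson decomposition gives $\alpha_k^j\{\psi(X_k)-\mu(\psi)\}\simeq0$. Write $\varphi=\varphi_0+\mu(\varphi)\bar A^{-1}\tilde A$, so that $\mu(\varphi_0)=0$. The recursion gives
$$
\alpha_k^jA_kx_{k-1}=\alpha_k^{j-1}\nabla x_k-\iota\alpha_k^jf_k-\alpha_k^j\omega_k\simeq0 .
$$
By (S4), and because $\varphi_0^+(X_k)\omega_k$ is an MDS,
$$
\alpha_k^j\varphi_0(X_k)x_{k-1}\simeq\alpha_k^j\varphi_0^+(X_k)\nabla x_k\simeq\alpha_k^{j+1}\varphi_0^+(X_k)(A_kx_{k-1}+\iota f_k).
$$
The induction hypothesis applies to the last expression, which proves (S6).

Finally, $U_k\nabla x_k\simeq\alpha_kU_k(A_kx_{k-1}+\iota f_k)$. Apply (S6) with $j=1$ and substitute in (S5). ∎

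Next we need a strong approximation of the kind introduced by Komlós et al. (1975), with Gaussian variables independent of a given $\sigma$-field. The proof uses the transport argument of Otto and Villani (2000), and estimates the velocity in the manner of Ledoux et al. (2015), Bonis (2020) and Fang and Koike (2023). We run the interpolation at a different speed on each dyadic scale. Chatterjee (2012) gave an earlier approach to strong approximation through Stein's method.

**Lemma S3.** *Let $n\ge2$ be a power of two and let $L\ge1$. Let $(\xi_i)_{i\in\mathcal I}$ be finitely many independent variables, let $\mathcal I_0\subseteq\mathcal I$, and put $\mathcal G=\sigma(\xi_i:i\in\mathcal I_0)$.*

*For $1\le j\le n$, let $F_j=\sum_S\varphi_{jS}\in\mathbb R^r$, where $S$ ranges over subsets of $\mathcal I$ with at most $L$ elements. Assume that $\varphi_{jS}$ is a function of $(\xi_i)_{i\in S}$, that $\mathbb E[\varphi_{jS}\mid\mathcal G]=0$, and that $|\varphi_{jS}|\le c_{jS}$ for constants satisfying*
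$$
\max_j\sum_Sc_{jS}\le L,\qquad\max_i\sum_j\sum_{S\ni i}c_{jS}\le L .
$$
*Assume also that*
$$
\sum_j\Big(\sum_k|\mathbb EF_jF_k^\top-1_{j=k}I|\Big)^2\le L_1^2 .
$$
*Using the $\xi_i$ and independent auxiliary randomness, one can construct i.i.d. $\mathcal N(0,I_r)$ vectors $N_1,\dots,N_n$, jointly independent of $\mathcal G$, such that for every $p\ge2$,*
$$
\max_{t\le n}\Big\|\sum_{j\le t}(F_j-N_j)\Big\|_p\le C_{p,r}(L^5+L_1)\log^3n .
$$

*Proof.* For $x\in(\mathbb R^r)^n$, write $|x|_1=\sum_j|x_j|$ and $|x|_\infty=\max_j|x_j|$. Put $\lambda=1+\log_2n$.

**Step 1: the interpolation.** Take the orthonormal Haar basis of $\mathbb R^n$, including the constant vector. A basis vector $h$ with support size $n_h$ has nonzero entries $\pm n_h^{-1/2}$. Define $\Lambda h=h/n_h$, and let $\Lambda$ act on each of the $r$ coordinates. Every index belongs to $\lambda$ supports, so the diagonal entries of $\Lambda^{-1}$ equal $\lambda$.

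Let $Z$ be an independent standard Gaussian vector in $(\mathbb R^r)^n$. For $s>0$, put
$$
P_s=e^{-s\Lambda},\qquad Y_s=P_sF+(I-P_s^2)^{1/2}Z,\qquad y=P_s(I-P_s^2)^{-1/2}Z .
$$
The covariance of $y$ is $\Omega=(e^{2s\Lambda}-I)^{-1}\preceq(2s\Lambda)^{-1}$. With $\sigma^2=\lambda/(2s)$, it follows that
$$
\langle x,\Omega x\rangle\le\sigma^2|x|_1^2,\qquad\|y_j\|_p\le C\sigma,\qquad\big\||y|_\infty\big\|_p\le C\sigma\sqrt\lambda . \tag{S7}
$$

Fix $t\le n$ and a unit vector $u\in\mathbb R^r$, and put $a=\Lambda P_s(1_{[1,t]}\otimes u)$. Apart from the constant vector, at most one Haar vector of each support size has a nonzero inner product with $1_{[1,t]}$. Each such inner product is at most $n_h^{1/2}$ in absolute value. Therefore
$$
|a|_1\le\lambda,\qquad|a|^2\le2\sum_{i\ge1}2^{-i}e^{-2s2^{-i}}\le C/s . \tag{S8}
$$

**Step 2: the velocity estimate.** We prove that
$$
\big\|\mathbb E[\langle a,F-y\rangle\mid Y_s,\mathcal G]\big\|_p\le C(L^5+L_1)\lambda^2/s . \tag{S9}
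$$
If $\sigma L^2>1$, the left side is at most $C\lambda(L+\sigma)\le C\lambda L^5\sigma^2$, which suffices. Assume from now on that $\sigma L^2\le1$.

Let $\xi'$ be an independent copy of $\xi$. Obtain $F^S$ from $F$ by replacing $\xi_i$ with $\xi_i'$ for $i\in S\setminus\mathcal I_0$, and put $\delta_S=F^S-F$. The assumptions give
$$
\sum_k\sum_{S':\,S'\cap S\ne\emptyset}c_{kS'}\le L^2,\qquad|\delta_S|_1\le2L^2 . \tag{S10}
$$
Given $\mathcal G$, the variable $\varphi_{jS}$ is centered and independent of $(F^S,Z)$. Define
$$
\mathcal L_S=\exp\{\langle\delta_S,y\rangle-\tfrac12\langle\delta_S,\Omega\delta_S\rangle\}.
$$
The Gaussian shift formula gives, for bounded measurable $\psi$,
$$
\mathbb E[\varphi_{jS}\mathcal L_S\,\psi(Y_s,\xi_{\mathcal I_0})]
=\mathbb E\big[\varphi_{jS}\,\psi\big(P_sF^S+(I-P_s^2)^{1/2}Z,\xi_{\mathcal I_0}\big)\big]=0 .
$$
In (S9) we may therefore replace $\langle a,F\rangle$ by $\sum_{j,S}a_j^\top\varphi_{jS}(1-\mathcal L_S)$.

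Given $(\xi,\xi')$, the variable $\langle\delta_S,y\rangle$ is Gaussian with standard deviation at most $2\sigma L^2\le2$. Taylor's formula bounds the conditional $L^p$ norm of $\mathcal L_S-1-\langle\delta_S,y\rangle$ by $C\sigma^2L^4$. At a cost of $C\lambda L^5\sigma^2$, we can thus replace the preceding sum by
$$
\Theta=-\sum_{j,S}a_j^\top\varphi_{jS}\langle\delta_S,y\rangle .
$$
By conditional Jensen, it remains to bound $\|\Theta-\langle a,y\rangle\|_p$.

Since $\varphi_{jS}$ is uncorrelated with $F^S$, we have $\mathbb E[\Theta\mid y]=\langle a,\mathbb E[FF^\top]y\rangle$. By Cauchy–Schwarz,
$$
\|\mathbb E[\Theta\mid y]-\langle a,y\rangle\|_p\le C\sigma L_1|a|\le CL_1\sqrt\lambda/s .
$$

To bound the fluctuation of $\Theta$, let $\gamma_{ij}$ be the sum of $c_{jS}c_{kS'}$ over all $(S,k,S')$ with $S\cap S'\ne\emptyset$ and $i\in S\cup S'$. Changing the pair $(\xi_i,\xi_i')$ changes $\Theta$ by at most $4|y|_\infty\sum_j\gamma_{ij}|a_j|$. By (S10),
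$$
\sum_i\gamma_{ij}\le2L^4,\qquad\sum_j\gamma_{ij}\le2L^3 .
$$
Cauchy–Schwarz now gives $\sum_i(\sum_j\gamma_{ij}|a_j|)^2\le4L^7|a|^2$. The bounded differences inequality, applied given $y$, yields
$$
\|\Theta-\mathbb E[\Theta\mid y]\|_p\le CL^{7/2}|a|\sigma\sqrt\lambda\le CL^{7/2}\lambda/s .
$$
This proves (S9).

**Step 3: transport.** Given $\mathcal G$, let $\rho_s$ be the density of $Y_s$. It is the time-$s$ density of the diffusion $dY=-\Lambda Y\,ds+\sqrt{2\Lambda}\,dB$ started at $F$. Hence
$$
\partial_s\rho_s+\operatorname{div}(\rho_sv_s)=0,\qquad v_s(x)=-\Lambda\{x+\operatorname{grad}\log\rho_s(x)\}.
$$
Differentiating the Gaussian convolution gives
$$
\operatorname{grad}\log\rho_s(Y_s)=-\mathbb E[(I-P_s^2)^{-1/2}Z\mid Y_s,\mathcal G].
$$
Consequently $v_s(Y_s)=-\Lambda P_s\mathbb E[F-y\mid Y_s,\mathcal G]$. Thus (S9) bounds each coordinate of each partial sum of $v_s(Y_s)$.

Put $s_1=n^{-2}$ and $s_2=n^2$. The Jacobian of $v_s$ is an affine function of $\operatorname{Cov}(F\mid Y_s=x,\mathcal G)$, and $F$ is bounded. Hence $v_s$ is globally Lipschitz, uniformly for $s\in[s_1,s_2]$.

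Solve $d\tilde Y_s/ds=v_s(\tilde Y_s)$ with $\tilde Y_{s_1}=Y_{s_1}$. A solution of the continuity equation with such a field is transported by its flow (Ambrosio et al., 2008, Proposition 8.1.8). Thus $(\tilde Y_s,\xi_{\mathcal I_0})$ has the law of $(Y_s,\xi_{\mathcal I_0})$. Integrating (S9), we bound the partial sums of $\tilde Y_{s_2}-Y_{s_1}$ in $L^p$ by $C(L^5+L_1)\lambda^3$.

Finally, sample $N$ so that $(N,\tilde Y_{s_2},\xi_{\mathcal I_0})$ has the law of $(Z,Y_{s_2},\xi_{\mathcal I_0})$. Then $N$ is standard Gaussian and independent of $\mathcal G$. The eigenvalues of $\Lambda$ lie in $[1/n,1]$, so
$$
|Y_{s_1}-F|\le s_1|F|+\sqrt{2s_1}\,|Z|,\qquad|Y_{s_2}-Z|\le e^{-n}(|F|+|Z|).
$$
Since $|F|\le L\sqrt n$, these two errors contribute at most $CL$ to the $L^p$ norm of any partial sum. ∎

We apply this lemma to the first two terms of the perturbation expansion of Aguech et al. (2000). For a fixed matrix $R$, define
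$$
w_k=M_k(\mathcal Je)_{k-1},\qquad\hat e_k=\zeta_kRf_k,
$$
$$
\hat w_k=\zeta_kRA_k(\mathcal Je)_{k-1}+(M_k+\zeta_kA_k)(\mathcal J\hat e)_{k-1}.
$$
Each is an MDS. By Lemma S1(b), $\|w_k\|_p+\|\hat w_k\|_p\le C\sqrt{\alpha_k}$.

**Lemma S4.** *Assume (A1)–(A3).*

*(a) Under (A4), there is $\Gamma\sim\mathbb G(Q)$ with $H\mathcal S\mathcal J(e+w)-\Gamma\prec\varrho_t$.*

*(b) If (A4) holds for $RQ_0R^\top$, there is $\hat\Gamma\sim\mathbb G(RQ_0R^\top)$, independent of the data, with $H\mathcal S\mathcal J(\hat e+\hat w)-\hat\Gamma\prec\varrho_t$.*

*Proof.* We treat both parts together. Let $(e',w',Q')$ be $(e,w,Q)$ in (a), and $(\hat e,\hat w,RQ_0R^\top)$ in (b). In both cases, $\mathbb Ee_k'e_k'^\top=Q'+O(\kappa^k)$.

**Step 1: removing degeneracy.** Write $Q'=VV^\top$, where $V$ has full column rank $r$. Let $\dagger$ denote the Moore–Penrose inverse. By (A4), $H\bar A^{-1}V$ has full row rank. Thus $\Pi=(H\bar A^{-1}V)^\dagger H\bar A^{-1}$ satisfies $H\bar A^{-1}(I-V\Pi)=0$.

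Set $F_k=V^\dagger e_k'+\Pi w_k'$. Then
$$
e'+w'-VF=(I-VV^\dagger)e'+(I-V\Pi)w' .
$$
The first term on the right is bounded and has second moment $O(\kappa^k)$, so its partial sums are $\prec1$. The image of the second term under $\mathcal J$ is $\prec\alpha_t$, by Lemma S1(b). Parts (e) and (d) of that lemma, respectively, now give
$$
H\mathcal S\mathcal J(e'+w'-VF)\prec1 .
$$
By Lemma S1(e), it suffices to construct i.i.d. standard Gaussian vectors $N_k$ with $\mathcal S(F-N)\prec\varrho_t$. In (b) they must also be independent of the data. The required sequence is then $H\mathcal S\mathcal J(VN)$.

**Step 2: independent innovations.** Uniform ergodicity implies $\mathcal P^{k_0}(x,\cdot)\ge p_0\mu_0$ for all $x$, for some $k_0\ge1$, $p_0\in(0,1)$ and probability measure $\mu_0$ (Meyn and Tweedie, 2009, Theorem 16.0.2).

Generate the chain in blocks of length $k_0$. With probability $p_0$, draw the last state of the block from $\mu_0$, and call this a regeneration. Otherwise draw it from the residual kernel. Then draw the interior from its conditional law given the endpoints. Each block is a measurable function of the preceding state and an innovation $\xi_b$, and these innovations are i.i.d.

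**Step 3: restriction to an epoch.** Put $O_k=(X_{k-1},X_k,\zeta_k)$. Expanding $\mathcal J$ in the definition of $w'$ gives
$$
F_k=\varphi(O_k)+\sum_{l<k}\varphi_{kl}(O_k,O_l),\qquad|\varphi|\le C,\quad|\varphi_{kl}|\le C|K_{k-1,l}| .
$$
Every term has conditional mean zero given $\mathcal F_{k-1}$.

Fix an epoch $[n,2n)$, and put $\ell=\ell_n$ and $n'=n+(\ell+1)k_0$. We may assume $n'<2n$, and use fresh Gaussian vectors in the finitely many remaining epochs. Set $F_k^\circ=0$ for $n\le k<n'$. For $k\ge n'$, obtain $F_k^\circ$ from $F_k$ by deleting the terms with $l<n'$.

The difference $F-F^\circ$ is an MDS on the epoch. Its $L^p$ norm is at most $C$ for $k<n'$. For $k\ge n'$, it is at most $C\sqrt{\alpha_n}\,e^{-c\alpha_n(k-n')}$, because
$$
\sum_{l<n'}K_{k-1,l}e_l=\prod_{i=n'}^{k-1}(I+\alpha_i\bar A)\,(\mathcal Je)_{n'-1},
$$
and likewise for $\hat e$. Its partial sums over the epoch therefore have $L^p$ norm at most $C\sqrt\ell$.

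The $F_k^\circ$ are uncorrelated. We claim that
$$
|\mathbb EF_k^\circ F_k^{\circ\top}-I|\le C\alpha_n,\qquad n'\le k<2n . \tag{S11}
$$
The term $\varphi(O_k)$ has covariance $I+O(\kappa^k)$, and the remaining sum has second moment $O(\alpha_n)$. Each entry of the cross term $\mathbb E[\varphi(O_k)\varphi_{kl}(O_k,O_l)^\top]$ is a combination, with coefficients $O(\alpha_n)$, of boundedly many expectations $\mathbb E[\psi(O_k)z_l]$. Here $\psi$ is bounded and $z_l$ is a coordinate of $e_l$ or $\hat e_l$. Since $\mathbb Ez_l=0$, (A1) bounds such an expectation by $C\kappa^{k-l}$. Summing over $l$ proves (S11).

**Step 4: localization.** Suppose $k\in[n',2n)$ lies in block $b$. Define $\tilde O_k$ by restarting the chain from a fixed state just before block $b-\ell$, keeping the same innovations and multiplier. A regeneration in any of the blocks $b-\ell,\dots,b-1$ makes the two chains agree. Hence $\mathbb P(\tilde O_k\ne O_k)\le(1-p_0)^\ell$, which is smaller than every power of $1/n$.

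Obtain $\tilde F$ from $F^\circ$ by replacing each $O_k$ with $\tilde O_k$. In case (a), also center each term, and let $\mathcal G$ be trivial. In case (b), let $\mathcal G$ be generated by the innovations used in this epoch. Each term is then already centered given $\mathcal G$, since each of its summands is a $\mathcal G$-measurable quantity times $\zeta_k$, $\zeta_l$ or $\zeta_k\zeta_l$ with $l<k$. In both cases, every $L^p$ norm of $\tilde F_k-F_k^\circ$ is smaller than every power of $1/n$.

Each term of $\tilde F$ involves at most $2\ell+4$ innovations and multipliers. Each of these variables affects at most $(\ell+1)k_0$ of the $\tilde O_k$. The row and column sums of $(|K_{kl}|)$ are bounded. Together with (S11), these facts verify the hypotheses of Lemma S3 with
$$
L=C\ell,\qquad L_1=C(\sqrt\ell+\sqrt n\,\alpha_n).
$$
The coupling error in this epoch is therefore at most $C_p(\ell^5+\sqrt n\,\alpha_n)\log^3n$ in $L^p$.

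All blocks used for an epoch begin within that epoch. Different epochs thus use disjoint innovations and multipliers, and we give them independent auxiliary randomness. Their Gaussian vectors are then mutually independent. In case (b), they are also jointly independent of $X_0$ and all the innovations, hence of the data. Summing over the $O(\log t)$ epochs that meet $[1,t]$ gives $\mathcal S(F-N)\prec\varrho_t$. ∎

### Proof of Proposition 4.1

Apply Lemma S2 to $x=\theta-\theta_*$, with $\iota=1$ and $\omega=\nu=0$. Its input satisfies $v_k\simeq e_k+\beta_k+M_kx_{k-1}$, and $x_k\prec\sqrt{\alpha_k}$. Lemma S1(a), (b) and (S3) give
$$
\theta_k-\theta_*-(\mathcal Je)_k\prec\alpha_k . \tag{S12}
$$
Thus $M_kx_{k-1}\simeq w_k$. Define $\chi$ by applying $H\mathcal S\mathcal J$ to the sequence $(\beta_k)$. By (S3),
$$
tH(\bar\theta_t-\theta_*)-\chi_t-H\{\mathcal S\mathcal J(e+w)\}_t\prec\varrho_t . \tag{S13}
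$$
The stated expansion of $\chi_t$ follows from Lemma S1(a), (d).

Now let $x=\vartheta-\theta_*$ and $y_k=x_{k-\ell_k}$. By (3.1), $\|\nabla x_j\|_p\le C\alpha_jx_j^*$. Hence $\nu_k=A_k(y_k-x_{k-1})$ satisfies $\|\nu_k\|_p\le C\ell_k\alpha_kx_k^*$. Lemma S2 gives $x_k\prec\sqrt{\alpha_k}$, and therefore $\nabla x_k\prec\alpha_k$. The input of $x$ is
$$
v_k=f_k+\bar A(y_k-x_{k-1})+(A_k-\bar A)y_k .
$$
We have $f_k\simeq e_k$. The second term is negligible, because the inner sums in
$$
\sum_{k\le t}(x_{k-1}-y_k)=\sum_{h=1}^{\ell_t-1}\ \sum_{k\le t:\,\ell_k>h}\nabla x_{k-h}
$$
telescope, so that its partial sums are $\prec1$.

For the third term, put $a_h=\mathcal P^h(\tilde A-\bar A)$ and $z_k=\sum_{h\ge1}a_h(X_k)y_{k+h}$. Since $|a_h|\le C\kappa^h$, we have $z\prec1$. Direct calculation gives
$$
(A_k-\bar A)y_k+\nabla z_k=M_kx_{k-1}+\sum_{h\ge0}\{a_h(X_k)-a_{h+1}(X_{k-1})\}(y_{k+h}-x_{k-1}).
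$$
For $h<\ell_k$, the difference $y_{k+h}-x_{k-1}$ is $\mathcal F_{k-1}$-measurable and consists of $O(\ell_k)$ increments of $x$ near time $k$. These terms together form an MDS that is $\prec\alpha_k$. The terms with $h\ge\ell_k$ have sum $\prec\kappa^{\ell_k}$, which is $O(1/k)$.

Hence $v_k\simeq e_k+M_kx_{k-1}$. As before, this implies $x-\mathcal Je\prec\alpha_k$, and then $v\simeq e+w$. By (S3),
$$
t(\bar\vartheta_t-\theta_*)-\{\mathcal S\mathcal J(e+w)\}_t\prec\varrho_t . \tag{S14}
$$
Combine (S13) and (S14) with Lemma S4(a). ∎

## S2 Proofs for Section 4.2

### Proof of Proposition 4.2

Put $x=\hat\theta-\theta$. Subtracting (2.1) from (3.2) gives $\nabla x_k=\alpha_k(A_kx_{k-1}+\omega_k)$, where
$$
\omega_k=\zeta_k\{R_kf_k+R_kA_k(\theta_{k-1}-\theta_*)+A_kx_{k-1}\}.
$$
Lemma S2 applies with $\iota=0$ and $\nu=0$, so $x_k\prec\sqrt{\alpha_k}$. Replacing $R_k$ by $R$ changes $\omega$ by an MDS that is $\prec k^{-1/2}$. The input of $x$ therefore satisfies
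$$
v_k\simeq\hat e_k+\zeta_kRA_k(\theta_{k-1}-\theta_*)+(M_k+\zeta_kA_k)x_{k-1}.
$$
The last two terms form an MDS that is $\prec\sqrt{\alpha_k}$. Thus $x-\mathcal J\hat e\prec\alpha_k$. Together with (S12), this gives $v\simeq\hat e+\hat w$. Apply (S3) and Lemma S4(b). ∎

### Proof of Lemma 4.3

The proof of (S14) does not use (A4). Since $\mathcal S(e+w)\prec\sqrt t$, that bound and Lemma S1(e) give $\bar\vartheta_n-\theta_*\prec n^{-1/2}$. Replacing $\tilde f_k$ by $f_k$ in (3.3) therefore makes an error $\prec n^{-1/2}$.

For $0\le h\le\ell_n$, decompose $f_kf_{k-h}^\top-\mathbb E[f_kf_{k-h}^\top\mid\mathcal F_0]$ into the differences
$$
\mathbb E[f_kf_{k-h}^\top\mid\mathcal F_{k-j}]-\mathbb E[f_kf_{k-h}^\top\mid\mathcal F_{k-j-1}],\qquad0\le j<k .
$$
For fixed $j$, these are martingale differences in $k$, bounded by $C\min(1,\kappa^{j-h})$. The initial law and the $h$ missing summands contribute $O(\kappa^n+h/n)$ to the empirical autocovariance at lag $h$. Its total $L^p$ error is therefore at most $C(h+1)n^{-1/2}$. The omitted lags contribute $O(\kappa^{\ell_n})$. Thus
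$$
\hat Q_n-Q\prec n^{-1/2},\qquad\hat Q_{0,n}-Q_0\prec n^{-1/2}.
$$

Let $c>0$ be a lower bound for the positive eigenvalues of $Q$ and $Q_0$. Choose Lipschitz functions $\psi_\pm$ that vanish on $(-\infty,c/3]$ and equal $x^{\pm1/2}$ on $[2c/3,\infty)$. Put $R=\psi_+(Q)\psi_-(Q_0)$. Since $\ker Q_0\subseteq\ker Q$, we have $RQ_0R^\top=Q$.

With overwhelming probability, both estimation errors are smaller than $1/\ell_n$. For large $n$, Weyl's inequality then shows that (3.4) equals $\psi_+(\hat Q_n)\psi_-(\hat Q_{0,n})$. Lipschitz functions act on symmetric matrices as Lipschitz maps in the Frobenius norm, which gives the required bound on this event. On its complement, use Hölder's inequality and $|R_t|\le(\ell_n|\hat Q_n|)^{1/2}\prec1$. ∎

The next lemma converts a coupling into a bound over all convex boundaries. It uses Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1). In the form we need, this states that if $Y_1,\dots,Y_N$ are jointly Gaussian with variances at least $\sigma^2>0$, then, for all real $y_j$ and all $\delta>0$,
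$$
\mathbb P\big(|\max_j(Y_j-y_j)|\le\delta\big)\le C\delta\sigma^{-1}\sqrt{\log(2N)} . \tag{S15}
$$

**Lemma S5.** *Let $\Gamma$ be a Gaussian sequence in $\mathbb R^q$, with arbitrary means, such that $t^{-1}\operatorname{Cov}(\Gamma_t)$ has a positive definite limit. Suppose that $\Gamma$ is independent of a $\sigma$-field $\mathcal G$, and that $T_t-\Gamma_t\prec t^b$ for some $b\in[0,1/2)$. Then, for every $\epsilon>0$, with overwhelming probability,*
$$
\sup_{(C_t)}\big|\mathbb P(T_t\in C_t\ \forall t\ge m\mid\mathcal G)-\mathbb P(\Gamma_t\in C_t\ \forall t\ge m)\big|\le m^{b-1/2+\epsilon},
$$
*where the supremum is over sequences of convex Borel sets.*

*Proof.* We may assume $b+\epsilon<1/2$. Translating the sets, we may also assume that $\Gamma$ is centered. If some $C_t$ is empty, both probabilities vanish. Times with $C_t=\mathbb R^q$ can be omitted. For the other times, put
$$
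\rho_t(x)=\sup_{|u|=1}\Big\{u^\top x-\sup_{z\in C_t}u^\top z\Big\}.
$$
This function is finite and 1-Lipschitz, and $\{\rho_t<0\}\subseteq C_t\subseteq\{\rho_t\le0\}$.

For $n=m,2m,4m,\dots$, let $Z_n=\max_{n\le t<2n}\rho_t(\Gamma_t)$ and $\delta_n=n^{b+\epsilon/2}$. Take a 1-net of the ball of radius $n^2$ with at most $(3n^2)^q$ points. At each net point, choose a direction that attains the supremum defining $\rho_t$ to within 1. The maximum of the resulting affine functions is within 3 of $\rho_t$ on the ball.

For large $n$, each $u^\top\Gamma_t$ with $t\in[n,2n)$ has variance at least $cn$. The probability that some such $\Gamma_t$ leaves the ball is $O(n^{-2})$. Hence (S15) gives, uniformly in the sets,
$$
\mathbb P(|Z_n|\le\delta_n)\le C\delta_n\sqrt{\log n/n}.
$$
The sum of these bounds over $n$ is $o(m^{b-1/2+\epsilon})$.

Let $\mathcal E$ be the event that $|T_t-\Gamma_t|>\delta_n$ for some such $n$ and some $t\in[n,2n)$. This event does not depend on the sets. Markov's inequality with high moments gives $\mathbb P(\mathcal E)=O(m^{-c})$ for every $c$. Thus $\mathbb P(\mathcal E\mid\mathcal G)\le1/m$ with overwhelming probability.

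Outside $\mathcal E\cup\bigcup_n\{|Z_n|\le\delta_n\}$, the two events in the statement coincide. Under a regular conditional law given $\mathcal G$, the sequence $\Gamma$ keeps its unconditional law. The result follows. ∎

### Proof of Theorem 4.4

By Lemma 4.3, Proposition 4.2 provides $\hat\Gamma\sim\mathbb G(Q)$ independent of the data. Subtracting the two approximations in Proposition 4.1 gives $tH(\bar\theta_t-\bar\vartheta_t)-\chi_t\prec\varrho_t$. Therefore
$$
tH(\bar{\hat\theta}_t-\bar\vartheta_t)-(\chi_t+\hat\Gamma_t)\prec\varrho_t,\qquad
tH(\bar\theta_t-\theta_*)-(\chi_t+\Gamma_t)\prec\varrho_t .
$$
The two Gaussian sequences have the same law. They satisfy the covariance condition of Lemma S5 by (S2) and (A4).

Apply that lemma twice, with $b=1/2-\eta_*$ and with $\epsilon/2$ in place of $\epsilon$. In the first application $\mathcal G$ is generated by the data, and in the second it is trivial. Since $tC_t$ is convex whenever $C_t$ is, the triangle inequality gives (4.1).

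The same argument, with $\hat\Gamma$ and $\Gamma$ in place of $\chi+\hat\Gamma$ and $\chi+\Gamma$, gives (4.2). The almost sure statement follows from the Borel–Cantelli lemma. ∎

### Proof of Corollary 4.5

Put $\delta=m^{-\eta_*+\epsilon}$.

(a) Let $Z=\max_{m\le t\le T}\|H(\bar\vartheta_t-\theta_*)\|/g_t$. Let $G_0$ be the distribution function of $\max_{m\le t\le T}\|\Gamma_t\|/(tg_t)$. It is continuous for large $m$, since each $\Gamma_t$ then has a density.

By Lemma S5, the distribution function of $Z$ is uniformly within $\delta$ of $G_0$. With overwhelming probability, so is that of its bootstrap counterpart. On this event $|G_0(\hat c)-(1-a)|\le\delta$, and hence
$$
\{G_0(Z)<1-a-\delta\}\subseteq\{Z\le\hat c\}\subseteq\{G_0(Z)\le1-a+\delta\}.
$$
Both outer events have probability $1-a+O(\delta)$.

(b) Let $G(t)=\mathbb P(\tau\le t)$. Under the null hypothesis, (4.2) gives $\sup_t|\hat G(t)-G(t)|\le\delta$ with overwhelming probability. For every $a'\ge0$, the randomized probability integral transform gives
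$$
\mathbb P\{\tau<\infty,\ (1-u)G(\tau-1)+uG(\tau)\le a'\}=\min\{a',\mathbb P(\tau<\infty)\}.
$$
Apply this with $a'=a+\delta$ and $a'=\max(a-\delta,0)$. ∎

## S3 Proofs for Section 5

### Proof of Proposition 5.1

Here $\theta_*=0$ and $m\bar\theta_m=\sum_{l\le m}q_lX_l$, where $q_l=\sum_{k=l}^mK_{kl}$. The $q_l$ are uniformly bounded, and $m^{-1}\sum_lq_l^2\to1$ by (S2).

By the Berry–Esseen theorem, $G_v$ is uniformly within $C_1m^{-1/2}$ of the centered normal distribution function with variance $vm^{-2}\sum_lq_l^2$. The constant $C_1$ does not depend on $v\in[1/2,3/4]$. For $v=1/2$ and $v'=1/2+h\le3/4$, the two normal laws are at Kolmogorov distance at least $c_1h$. Choose $h=(2C_1+2)m^{-1/2}/c_1$. Then $\sup_x|G_v(x)-G_{v'}(x)|\ge2m^{-1/2}$, so an estimator cannot be at distance less than $m^{-1/2}$ from both.

The Kullback–Leibler divergence of the sample under $v'$ from the sample under $v$ is at most $4mh^2$, which is a constant. By the Bretagnolle–Huber inequality, the two failure probabilities sum to at least $\frac12e^{-4mh^2}$. ∎

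### Proof of Proposition 5.2

Since $\ker Q_0\subseteq\ker Q$, assumption (A4) also holds for $Q_0$. Apply Proposition 4.1, Proposition 4.2 with $R=I$, and Lemma S5. Almost surely, up to an error $O(m^{-1/2+\epsilon})$, $D_m^0$ equals the corresponding distance between the laws of $\chi+\Gamma$ and $\hat\Gamma$, where $\Gamma\sim\mathbb G(Q)$ and $\hat\Gamma\sim\mathbb G(Q_0)$. Since $\eta>1/2$,
$$
\chi_t=-\frac{\alpha_0}{1-\eta}H\bar A^{-1}\beta\,t^{1-\eta}+O(t^\epsilon).
$$

In case (a), $\chi_m/\sqrt m\to0$. By (S2), the two normalized laws at time $m$ converge to different nonsingular Gaussian laws, and some orthant separates them.

In cases (b) and (c), $\Gamma$ and $\hat\Gamma$ have the same law. Lemma S5, applied to $T=\chi+\Gamma$, gives the upper bounds, with $b=1-\eta$ and $b=0$ respectively. In case (b), the half-space $\{x:\chi_m^\top x\le0\}$ at time $m$ gives a difference of at least $c|\chi_m|/\sqrt m\ge c'm^{1/2-\eta}$. This dominates the error $O(m^{-1/2+\epsilon})$ when $\epsilon<1-\eta$. ∎
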